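\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CB}{\mathcal B}
\newcommand{\CL}{\mathcal L}
\newcommand{\CS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp Regularity of Degenerate Elliptic PDEs\\ in Spectral Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
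\maketitle

\begin{abstract}
We determine how much spectral Barron regularity survives when a second-order elliptic PDE on $\R^d$ degenerates. For smooth coefficients that are constant outside a ball and satisfy H\"ormander's condition of step $r\le d$, the solution gains $\frac2r-\frac{d-1}2(1-\frac1r)$ orders, and this is optimal. Unlike the Sobolev gain $\frac2r$, this number is negative in high dimensions. The worst case occurs as soon as the Barron norm of the leading perturbation exceeds the threshold that guarantees ellipticity, while at the threshold itself the sharp gain is one. For step two and $d\ge6$, two-layer cosine networks need width of exact order $\varepsilon^{-2d/5}$ in the worst case.
\end{abstract}

\section{Introduction}

Neural networks are used for high-dimensional partial differential equations (PDEs) in the hope of avoiding the \emph{curse of dimensionality}. For two-layer networks
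\begin{equation}\label{eq:nn}
u_n(x)=\frac1n\sum_{j=1}^na_j\,\sigma(w_j^\top x+b_j),
\end{equation}
this hope rests on Barron's theorem~\cite{Bar93}. In its version for $\sigma=\cos$, a function with integrable Fourier transform is approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ neurons, in every dimension. One therefore wants to place solutions in the \emph{spectral Barron spaces} $\CB^s$, whose elements have Fourier transforms integrable against $(1+|\xi|^2)^{s/2}$.

Such a theory on $\R^d$ was developed for the Schr\"odinger equation in~\cite{CLLZ23}. Chen, Huang, Yang and Zhou~\cite{CHYZ26} extended it to
\begin{equation}\label{eq:PDE}
\CL u:=-\nabla\cdot(A(x)\nabla u)+b(x)\cdot\nabla u+c(x)u=f\quad\text{on }\R^d.
\end{equation}
They write $A=M+E$ with a constant matrix $M\ge mI_d$, and show that $f\in\CB^s$ gives $u\in\CB^{s+2}$ when a Barron norm of $E$ is small. They justify the smallness by observing that ellipticity may fail without it \cite[Remark~2.3]{CHYZ26}. Their computation guarantees ellipticity as long as $\|E\|_{\CB^0}<m$.

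In Sobolev spaces, however, a failure of ellipticity need not destroy regularity. If $A$ is generated by vector fields satisfying H\"ormander's bracket condition of step $r$, solutions still gain $2/r$ derivatives, whatever the dimension~\cite{Hor67,RS76}. This suggests the following.

\begin{question*}
What happens to Barron regularity when $\|E\|_{\CB^0}$ reaches or passes $m$, and the equation degenerates?
\end{question*}

\subsection*{Our Contribution}
We answer this for H\"ormander operators. The precise statements are Theorems~\ref{thm:main} and~\ref{thm:threshold}.

\begin{theorem*}[Informal version]
Let $2\le r\le d$. The largest $\gamma$ such that $\CL^{-1}$ maps $\CB^s$ to $\CB^{s+\gamma}$ for every operator of step at most $r$ with $\|E\|_{\CB^0}\le Km$ is
\[
\gamma=\begin{cases}2,&K<1,\\ 1,&K=1,\\ \dfrac2r-\dfrac{d-1}2\Bigl(1-\dfrac1r\Bigr),&K>1.\end{cases}
\]
\end{theorem*}

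The first line is elliptic regularity and is included for comparison. The other two lines, each with a matching estimate and counterexample, appear to be new. Beyond the threshold, the dimension enters the order of regularity itself. It also enters the approximation rate, for every activation function (Theorem~\ref{thm:nn}).

\begin{example*}
For $r=2$ the sharp gain is $(5-d)/4$. It is attained by an operator that, near the origin, is the Grushin operator
\[
1-\partial_1^2-\dots-\partial_{d-1}^2-x_1^2\partial_d^2
\]
written in polynomial coordinates in which its degeneracy set is a paraboloid. If $d\ge6$, there is a source in $\CB^0$ whose solution is not in $\CB^0$, even locally. Approximating the solutions for all $\|f\|_{\CB^0}\le1$ to accuracy $\varepsilon$ in $L^2$ of the unit ball takes cosine networks of width $\asymp\varepsilon^{-2d/5}$.
\end{example*}

\subsection*{Related Works}
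Variable leading coefficients have since been studied in spectral Barron spaces for parabolic equations, perturbatively by Choulli, Lu and Takase~\cite{CLT26} and without smallness by Ji and Wang~\cite{JW26}. These works assume uniform ellipticity, as does the approximation theory of~\cite{CLL21}. For smooth elliptic operators, local regularity in Fourier--Lebesgue spaces, which include $\CB^s$, follows from pseudodifferential calculus~\cite{PTT11}. Failures of regularity caused by a boundary are known for the Barron spaces of ReLU networks~\cite{EW20,Woj26}.

The mechanism of our counterexample has classical relatives. Nonlinear changes of variables do not preserve $\CB^0$~\cite{BH53}, and Fourier integral operators can lose $d/2$ derivatives on this scale~\cite{CNR09}. The factor $(d-1)/2$ comes from the Fourier transform of a thin curved shell, as in the Bochner--Riesz problem~\cite{Her54}. The positive results use weighted energy estimates in the manner of Agmon~\cite{Agm82}, and symbol classes modeled on those of Boutet de Monvel~\cite{BdM74}.

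\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:main} states the results and outlines the proof.
\item Section~\ref{sec:proof} proves the regularity estimates.
\item Section~\ref{sec:sharp} constructs the extremal operators and proves the approximation bounds.
\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:main}

Let $d\ge2$. We write $\widehat g(\xi)=(2\pi)^{-d}\int g(x)e^{-ix\cdot\xi}\dd x$ and $\ip\xi=(1+|\xi|^2)^{1/2}$. A vector field $X$ is identified with the operator $X\cdot\nabla$. Since regularity can be lost, we allow negative orders.

\begin{definition}
For $s\in\R$, the space $\CB^s$ consists of the real tempered distributions $g$ with $\widehat g\in L^1_{\rm loc}$ and
\[
\|g\|_{\CB^s}:=2^{s/2}\int_{\R^d}|\widehat g(\xi)|\ip\xi^s\dd\xi<\infty.
\]
For a matrix we set $\|E\|_{\CB^s}=\sum_{j,l}\|E_{jl}\|_{\CB^s}$, as in~\cite{CHYZ26}.
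\end{definition}

\begin{assumption}\label{assum}
Let $r\ge2$ be an integer.
\begin{enumerate}
\item[(H1)] $A=\sum_{j=1}^JX_jX_j^\top$. The vector fields $X_j$ and $b$ and the function $c$ are real, smooth, and constant outside a ball $B_0$.
\item[(H2)] The $X_j$ and their commutators of length at most $r$ span $\R^d$ at every point.
\item[(H3)] $c-\frac12\nabla\cdot b\ge c_0$ for some $c_0>0$.
\end{enumerate}
\end{assumption}

Let $M$ be the value of $A$ outside $B_0$, let $m$ be its smallest eigenvalue, and put $E=A-M$. By (H2), $m>0$. Lemma~\ref{lem:sob} below shows that $\CL$ is invertible on tempered distributions. We say that $\CL$ \emph{gains $\gamma$ orders} if $\CL^{-1}\colon\CB^s\to\CB^{s+\gamma}$ is bounded for every $s\in\R$. Set
\[
\gamma(d,r):=\frac2r-\frac{d-1}2\Bigl(1-\frac1r\Bigr).
\]

\begin{theorem}\label{thm:main}
Let $2\le r\le d$.
\begin{enumerate}[(1)]
\item Under Assumption~\ref{assum}, for every $s\in\R$ and $f\in\CB^s$, the solution $u^*$ of~\eqref{eq:PDE} satisfies
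\[
\|u^*\|_{\CB^{s+\gamma(d,r)}}\le C\|f\|_{\CB^s},
\]
where $C$ depends only on $\CL$ and $s$.
\item For every $K>1$ there is an operator satisfying Assumption~\ref{assum}, with $M=I_d$, $b=0$, $c=1$ and $\|E\|_{\CB^0}\le K$, that has the following property. For each $s\in\R$ there is $f\in\CB^s$ such that $u^*$ agrees on no neighborhood of the origin with an element of $\CB^{s'}$, for any $s'>s+\gamma(d,r)$.
\end{enumerate}
\end{theorem}

Smaller degeneracy sets cost less, and at the threshold the dependence on $d$ disappears.

\begin{theorem}\label{thm:threshold}
Suppose that Assumption~\ref{assum} holds.
\begin{enumerate}[(1)]
\item If $A$ is everywhere positive definite, in particular if $\|E\|_{\CB^0}<m$, then $\CL$ gains $2$ orders. Otherwise it does not gain more than $1$ order.
\item Let $r=2$ and $0\le k\le d-1$. Suppose that for every unit vector $\theta$, the Hessian of $x\mapsto\theta^\top A(x)\theta$ has rank at least $d-k$ at each zero of this function. Then $\CL$ gains $1-k/4$ orders.
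\item If $\|E\|_{\CB^0}=m$, then $\CL$ gains $1$ order. There are such operators with $r=2$ for which $A$ is singular at a point.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:large}
The results concern exponents. We do not track the constants, which may depend on $d$ through $\CL$. For $r>d$, Theorem~\ref{thm:main}(2) still holds with the same proof, and we show that $\CL$ gains $\gamma(d,r)-\frac12(1-\frac1r)$ orders. We do not determine the exact gain in that range.
\end{remark}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}[Step 1.]
\item Since $\CB^s$ is an $L^1$ space on the Fourier side, it suffices to treat a localized plane wave of large frequency $\lambda$. Put $\delta=\lambda^{-1/r}$.
\item An energy estimate confines the spectrum of the solution, up to rapidly decaying tails, to a ball of radius $\lambda\delta$. The radius is smaller for sources supported where the vector fields vary slowly, as measured by their components along the frequency.
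\item The subelliptic estimate bounds the solution in $L^2$ by $\delta^2$, which would give $d$ in place of $d-1$. We recover the missing factor $(\lambda\delta)^{-1/2}$ from a parametrix when $r=2$, and from oscillation along the flows of the $X_j$ when $r\ge3$. Where this oscillation is weak, the smaller radius in Step~2 compensates.
\item An operator degenerating on a paraboloid reduces to an ODE, and its solutions saturate these bounds.
\end{enumerate}

We turn to approximation. For $s\ge0$ and a bounded domain $\Omega$, define
\[
\mathcal E_n(\sigma):=\sup_{\|f\|_{\CB^s}\le1}\ \inf_{u_n}\|\CL^{-1}f-u_n\|_{L^2(\Omega)},
\]
where $u_n$ runs over all networks~\eqref{eq:nn}, with no bound on the weights. If $r\le d$ and $s+\gamma(d,r)\ge0$, then $\mathcal E_n(\cos)\le Cn^{-1/2}$ by Theorem~\ref{thm:main} and Barron's theorem. The condition $s+\gamma(d,r)<0$ is equivalent to $\kappa<1/2$, where
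\[
\kappa:=\frac{2rs+r+3}{2d(r-1)}.
\]

\begin{theorem}\label{thm:nn}
Let $2\le r\le d$, $s\ge0$ and $\kappa<1/2$.
\begin{enumerate}[(1)]
\item For the operator in Theorem~\ref{thm:main}(2), if $0\in\Omega$, then for every locally bounded measurable $\sigma$,
\[
\mathcal E_n(\cos)\ge C^{-1}n^{-\kappa},\qquad \mathcal E_n(\sigma)\ge C^{-1}n^{-\kappa'},\qquad \kappa':=\frac{2rs+r+3}{2d(r-1)-2r}.
\]
\item Suppose that $2rs+r+3>(r-1)^2$, which is automatic for $r\le3$. Then $\mathcal E_n(\cos)\le Cn^{-\kappa}$ for every operator satisfying Assumption~\ref{assum}.
\end{enumerate}
The constants depend only on $\CL$, $s$ and $\Omega$.
\end{theorem}

\section{Proof of the Regularity Theorems}\label{sec:proof}

Functions may now be complex valued. We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $L^2(\R^d)$, and $H^\infty=\bigcap_tH^t$. For $1\le p\le2$ put
\[
\|g\|_{s,p}:=\|\ip\cdot^s\widehat g\|_{L^p},\qquad\tau:=d\Bigl(\frac1p-\frac12\Bigr).
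\]
The Barron norm corresponds to $p=1$ and $\tau=d/2$. Other values of $p$ are needed for Theorem~\ref{thm:nn}(2). For a frequency $\xi=\lambda\theta$ with $|\theta|=1$, set
\[
e_\xi(x)=e^{ix\cdot\xi},\quad D=\nabla-i\xi,\quad\delta=\lambda^{-1/r},\quad\phi_j=\theta\cdot X_j,\quad
\|v\|_\delta^2=\sum_{j=1}^J\|X_jv\|^2+\delta^{-2}\|v\|^2.
\]
Constants implied by $\lesssim$ may depend on $\CL$, $s$, $p$, fixed cutoffs and orders of differentiation. They never depend on $\xi$ or on dyadic parameters. Note that $\CL=-\sum_{j=1}^JX_j^2+X_0+c$, where $X_0=b-\sum_j(\nabla\cdot X_j)X_j$.

\subsection{Basic Estimates and Reduction to Plane Waves}

We use two classical consequences of (H2). The first is the estimate of Rothschild and Stein~\cite{RS76},
\begin{equation}\label{eq:RS}
\|v\|_{H^{1/r}}\lesssim\sum_{j=1}^J\|X_jv\|+\|v\|.
\end{equation}
It is usually stated for $v$ supported in a fixed compact set. A cutoff extends it to all $v\in H^1$, since $A=M$ outside $B_0$. The second is H\"ormander's theorem in its Sobolev form~\cite{Hor67,Koh73}. If $\zeta,\zeta'\in C_c^\infty$ and $\zeta'=1$ near $\supp\zeta$, then for all $t,t'\in\R$,
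\begin{equation}\label{eq:Hor}
\|\zeta u\|_{H^t}\lesssim\|\zeta'\CL u\|_{H^t}+\|\zeta'u\|_{H^{t'}}
\end{equation}
for every distribution $u$ for which the right side is finite.

Let $\CL_0$ be the constant-coefficient operator that equals $\CL$ outside $B_0$. Its symbol satisfies $|P_0(\xi)|\gtrsim\ip\xi^2$. Fix $\chi\in C_c^\infty$ equal to $1$ near $\overline{B_0}$.

\begin{lemma}\label{lem:sob}
The operator $\CL$ is an isomorphism of $H^\infty$, of the Schwartz space $\CS$, and of $\CS'$. Moreover, $\|\CL^{-1}g\|_{H^t}\lesssim\|g\|_{H^t}$ for all $t\in\R$ and $g\in H^\infty$.
\end{lemma}
\begin{proof}
By (H3), $\re\ip{\CL v,v}\ge\sum_j\|X_jv\|^2+c_0\|v\|^2$ on $H^\infty$. The adjoint $\CL^*$ also satisfies Assumption~\ref{assum}. Hence $\CL$ is injective on $H^\infty$, and the Hahn--Banach theorem gives a solution of $\CL u=g$ with $\|u\|\le\|g\|/c_0$. If $g\in H^\infty$, then $u$ is smooth by~\eqref{eq:Hor}, and
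\[
\CL_0u=g+(\CL_0-\CL)(\chi u).
\]
The last term is in $C_c^\infty$. Thus $u\in H^\infty$, and $u\in\CS$ if $g\in\CS$. This identity and~\eqref{eq:Hor} give the bound for $t\ge0$. The statements for $t<0$ and for $\CS'$ follow by duality from those for $\CL^*$.
\end{proof}

Define
\[
h_\xi:=P_0(\xi)^{-1}e_{-\xi}\,\CL_0(\chi e_\xi),\qquad z_\xi:=\CL^{-1}(h_\xi e_\xi).
\]
The functions $h_\xi$ are supported in $\supp\chi$, and each of their derivatives is bounded uniformly in $\xi$. For $f\in\CB^s$ we have $\CL((1-\chi)\CL_0^{-1}f)=f-\int\widehat f(\xi)h_\xi e_\xi\dd\xi$ in $\CS'$. Therefore
\begin{equation}\label{eq:rep}
\CL^{-1}f=(1-\chi)\CL_0^{-1}f+\int\widehat f(\xi)z_\xi\dd\xi.
\end{equation}
Multiplication by $\chi$ is bounded on every $\CB^s$ by Peetre's inequality, so the first term gains two orders. Consequently, for $\gamma\le2$,
\begin{equation}\label{eq:goal}
\CL\text{ gains $\gamma$ orders if, for each $s$, }\ \|z_\xi\|_{s,1}\lesssim\lambda^{s-\gamma}\ \text{ for all large }\lambda.
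\end{equation}
Bounded $\xi$ are covered by Lemma~\ref{lem:sob}, because $\|g\|_{s,p}\lesssim\|g\|_{H^{|s|+d}}$. From now on $\lambda$ is large.

\begin{lemma}\label{lem:bern}
Let $0<\Lambda\lesssim\lambda\delta$ and let $n_0\ge r|s|+d$ be an integer. If $\|D^\alpha z\|\lesssim H\Lambda^{|\alpha|}$ for $|\alpha|\le n_0$, then $\|z\|_{s,p}\lesssim H\lambda^s\Lambda^\tau$.
\end{lemma}
\begin{proof}
Put $w(\eta)=1+|\eta-\xi|/\Lambda$, so that $\|w^{n_0}\widehat z\|\lesssim H$. We always have $\ip\eta\lesssim\lambda w$, and $w^r\gtrsim\lambda$ when $|\eta|\le\lambda/2$. Hence $\ip\eta^s\lesssim\lambda^sw^{r|s|}$. Apply H\"older's inequality, using $\|w^{-d}\|_{L^{d/\tau}}\lesssim\Lambda^\tau$.
\end{proof}

\subsection{Frequency Localization}

\begin{proposition}\label{prop:loc}
Let $\max\{\delta,(\lambda\delta)^{-1/2}\}\le\nu\lesssim1$ and $\Lambda=\lambda\delta\nu$. Let $g\in C_c^\infty$ and $N>0$. Suppose that $|\nabla\phi_j|\lesssim\nu$ on $\supp g$ for $1\le j\le J$, and that for each $\alpha$,
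\[
|\ip{D^\alpha g,v}|\lesssim N\Lambda^{|\alpha|}\|v\|_\delta\qquad(v\in H^1).
\]
Then $\|\CL^{-1}g\|_{s,p}\lesssim\delta N\lambda^s\Lambda^\tau$.
\end{proposition}

\begin{proof}
Fix an integer $t\ge|s|+d$ and put $n_0=r(2t+1)$. The assumptions on $\nu$ give $\Lambda\ge1$ and
\begin{equation}\label{eq:scales}
\lambda\nu=\delta^{-1}\Lambda,\qquad\lambda\le\delta^{-1}\Lambda^2,\qquad\lambda\le\delta^{-2}\Lambda.
\end{equation}

\noindent\textbf{A coercive modification.}
Choose a smooth $0\le\varpi\le1$, equal to $1$ on $|\eta|\le1/4$ and supported in $|\eta|\le1/2$. Let $\Pi$ be the Fourier multiplier $\varpi(\eta/\lambda)$, and put $\widetilde\CL=\CL+\delta^{-2}\Pi$. Since $\ip\eta^{2/r}+\delta^{-2}\varpi(\eta/\lambda)\gtrsim\delta^{-2}$, estimate~\eqref{eq:RS} gives
\begin{equation}\label{eq:coer}
\re\ip{\widetilde\CL v,v}\gtrsim\|v\|_\delta^2\qquad(v\in H^1).
\end{equation}
By Hahn--Banach there is $z\in L^2$ with $\widetilde\CL z=g$. As $\CL z=g-\delta^{-2}\Pi z\in H^\infty$, we have $z\in H^\infty$.

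\medskip\noindent\textbf{Weighted coercivity.}
For $0<\epsilon\le1$ let
\[
W(x)=1+\epsilon\delta^{-1}\min\{\operatorname{dist}(x,\supp g),1\},
\]
and let $\omega$ be one of $1,W,\dots,W^{n_0}$. For $v\in H^\infty$ and $V=\omega v$,
\begin{align*}
\re\ip{\widetilde\CL v,\omega^2v}={}&\re\ip{\widetilde\CL V,V}-\sum_j\|(X_j\log\omega)V\|^2-\ip{(b\cdot\nabla\log\omega)V,V}\\
&+\delta^{-2}\re\ip{(\omega\Pi\omega^{-1}-\Pi)V,V}.
\end{align*}
We have $|\nabla\log\omega|\le n_0\epsilon/\delta$ and $|\omega(x)/\omega(x-y)-1|\lesssim(|y|/\delta)(1+|y|/\delta)^{n_0}$. The kernel of $\Pi$ is a Schwartz function at scale $1/\lambda$, so Schur's test bounds the norm of $\omega\Pi\omega^{-1}-\Pi$ by $C/(\lambda\delta)$. This tends to zero. Fixing $\epsilon$ small and using~\eqref{eq:coer}, we get
\begin{equation}\label{eq:wcoer}
\re\ip{\widetilde\CL v,\omega^2v}\gtrsim\|\omega v\|_\delta^2.
\end{equation}
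Also, $|\nabla\phi_j|\lesssim\nu W$ everywhere, because $\nabla\phi_j$ is bounded and Lipschitz and $\nu\ge\delta$.

\medskip\noindent\textbf{Commutators.}
Let $|\alpha|=n\le n_0$ and $C_j=[D^\alpha,X_j]$. Since $\Pi$ commutes with $D$,
\begin{equation}\label{eq:comm}
\widetilde\CL D^\alpha z=D^\alpha g+2\sum_jX_jC_jz+Tz,\qquad T=\sum_j[C_j,X_j]-[D^\alpha,X_0+c].
\end{equation}
As an operator, $X_j=X_j\cdot D+i\lambda\phi_j$. Leibniz's rule gives $C_j=\sum_{|\beta|\le n}a_\beta D^\beta$. Write $l=n-|\beta|$. If $l=0$, then $a_\beta$ and $\nabla a_\beta$ are $O(1)$. If $l\ge1$, both are $O(\lambda)$. If $l=1$, we also have $|a_\beta|\lesssim1+\lambda|\nabla\phi_j|\lesssim\lambda\nu W$. By~\eqref{eq:scales},
\[
|a_\beta|\lesssim\delta^{-1}(\Lambda W)^l,\qquad|\nabla a_\beta|\lesssim\delta^{-2}(\Lambda W)^l\qquad(l\ge1).
\]
Apply these bounds to both factors in
\[
[C_j,X_j]=\sum_\beta\bigl(a_\beta[D^\beta,X_j]-(X_ja_\beta)D^\beta\bigr).
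\]
This operator has order at most $n$ in $D$. Its coefficients are $O(1)$ in order $n$, and $O(\delta^{-2}(\Lambda W)^l)$ in order $n-l$ for $l\ge1$. The same holds for $[D^\alpha,X_0+c]$, whose lower coefficients are $O(\lambda)$, and hence for $T$. With
\[
I_n:=\sum_{|\alpha|=n}\|W^{n_0-n}D^\alpha z\|_\delta,\qquad\omega=W^{n_0-n},
\]
and $\|v\|\le\delta\|v\|_\delta$, we conclude that
\[
\sum_j\|\omega C_jz\|+\delta\|\omega Tz\|\lesssim\delta I_n+\sum_{l=1}^n\Lambda^lI_{n-l}.
\]

\noindent\textbf{Conclusion.}
Pair~\eqref{eq:comm} with $\omega V$, where $V=\omega D^\alpha z$. Since $\omega=1$ on $\supp g$, the source contributes $O(N\Lambda^n\|V\|_\delta)$. Integration by parts gives $|\ip{X_jC_jz,\omega V}|\lesssim\|\omega C_jz\|\|V\|_\delta$. Thus~\eqref{eq:wcoer} yields
\[
I_n\lesssim N\Lambda^n+\delta I_n+\sum_{l=1}^n\Lambda^lI_{n-l}.
\]
For large $\lambda$ we absorb $\delta I_n$, and induction gives $I_n\lesssim N\Lambda^n$. So $\|D^\alpha z\|\lesssim\delta N\Lambda^{|\alpha|}$ for $|\alpha|\le n_0$, and Lemma~\ref{lem:bern} gives the asserted bound for $z$.

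Finally, $\CL^{-1}g=z+\delta^{-2}\CL^{-1}\Pi z$, and $|\eta-\xi|\ge\lambda/2$ on the spectrum of $\Pi z$. By Lemma~\ref{lem:sob},
\[
\delta^{-2}\|\CL^{-1}\Pi z\|_{s,p}\lesssim\lambda\|\Pi z\|_{H^t}\lesssim\lambda^{t+1}(\Lambda/\lambda)^{n_0}\delta N\lesssim\lambda^{-t}\delta N.\qedhere
\]
\end{proof}

Taking $g=h_\xi e_\xi$, $\nu=1$ and $N=\delta$ gives $\|z_\xi\|_{s,1}\lesssim\lambda^s\delta^2(\lambda\delta)^{d/2}$. By~\eqref{eq:goal}, this proves the estimate in Remark~\ref{rmk:large}.

\subsection{A Parametrix and Operators of Step Two}

Put $a=\theta^\top A\theta=\sum_j\phi_j^2$ and $Q=(1+\lambda a)^{1/2}$, so that $1\le Q\lesssim\lambda^{1/2}$. A family $q$ of smooth functions, indexed by $\xi$, belongs to $S^l$ if
\[
|\partial^\alpha q|\lesssim Q^l(\lambda^{1/2}/Q)^{|\alpha|}\quad\text{for every }\alpha.
\]
Orders add under multiplication, and $\partial_j$ maps $S^l$ to $\lambda^{1/2}S^{l-1}$. Bounded families with bounded derivatives lie in $S^0$, and $\lambda^{1/2}\phi_j\in S^1$. Hence $Q^2\in S^2$, and $Q^l\in S^l$ by the chain rule. Direct expansion gives
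\begin{equation}\label{eq:conj}
\CL(e_\xi q)=\lambda e_\xi(Q^2q+Rq),
\end{equation}
where
\[
Rq=-q-i\sum_j\bigl(2\phi_jX_jq+(X_j\phi_j)q\bigr)+i(\theta\cdot X_0)q+\lambda^{-1}\CL q.
\]
Each term shows that $R$ preserves $S^l$. Define $h^{(0)}=h_\xi$ and $h^{(l+1)}=-R(Q^{-2}h^{(l)})$. Summing~\eqref{eq:conj} with $q=Q^{-2}h^{(l)}$, we obtain for every $n\ge1$
\begin{equation}\label{eq:param}
z_\xi=\lambda^{-1}e_\xi q+\CL^{-1}(e_\xi h^{(n)}),\qquad q=Q^{-2}\sum_{l<n}h^{(l)}\in S^{-2},\quad h^{(n)}\in S^{-2n}.
\end{equation}
Both $q$ and $h^{(n)}$ are supported in $\supp\chi$. So far $r$ is arbitrary.

\begin{lemma}\label{lem:two}
Under the hypotheses of Theorem~\ref{thm:threshold}(2), if $\frac{d-k}2-\tau<2$, then
\[
\|z_\xi\|_{s,p}\lesssim\lambda^{s-1+\tau/2-(d-k)/4}.
\]
\end{lemma}
\begin{proof}
At a zero of $a$, its Hessian is $2\sum_j\nabla\phi_j\nabla\phi_j^\top$. Thus $d-k$ of the $\phi_j$ form part of a local coordinate system, uniformly for nearby $\theta$. By compactness,
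\begin{equation}\label{eq:sub}
|\{x\in\supp\chi:Q(x)\le t\}|\lesssim(t\lambda^{-1/2})^{d-k}\qquad(t\ge1).
\end{equation}
Use~\eqref{eq:param} with $n=d$. Summing~\eqref{eq:sub} over dyadic $t$ gives $\|\partial^\alpha h^{(d)}\|\lesssim\lambda^{|\alpha|/2-(d-k)/4}$. Proposition~\ref{prop:loc}, with $\nu=1$, $\Lambda=\lambda^{1/2}$ and $N=\delta\lambda^{-(d-k)/4}$, gives the required bound for $\CL^{-1}(e_\xi h^{(d)})$.

A smooth dyadic partition in $Q$ writes $q=\sum_lq_l$, where $1\le2^l\lesssim\lambda^{1/2}$, the $q_l$ lie uniformly in $S^{-2}$, and $Q\asymp2^l$ on $\supp q_l$. With $\Lambda_l=2^{-l}\lambda^{1/2}$, estimate~\eqref{eq:sub} gives $\|\partial^\alpha q_l\|\lesssim4^{-l}\Lambda_l^{|\alpha|-(d-k)/2}$. By Lemma~\ref{lem:bern},
\[
\|e_\xi q\|_{s,p}\lesssim\lambda^s\sum_l4^{-l}\Lambda_l^{\tau-(d-k)/2}\lesssim\lambda^{s+\tau/2-(d-k)/4}.\qedhere
\]
\end{proof}

\subsection{Operators of Higher Step}

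\begin{lemma}\label{lem:flow}
Let $\delta\le\nu\lesssim1$. Let $h$ be smooth and supported in $\supp\chi$, with $|\partial^\alpha h|\lesssim\nu^{-|\alpha|}$. If $|\nabla\phi_j|\gtrsim\nu$ on $\supp h$ for some $j$, then
\[
|\ip{he_\xi,v}|\lesssim\nu^{-1}(\delta/\lambda)^{1/2}\|v\|_\delta\qquad(v\in H^1).
\]
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the flow of $X_j$. The operators $U_tv=(\det\Phi_t')^{1/2}\,v\circ\Phi_t$ form a unitary group with generator $X_j+\frac12\nabla\cdot X_j$. For $g=he_\xi$,
\[
\ip{U_tg,g}=\int(\det\Phi_t')^{1/2}(h\circ\Phi_t)\,\overline h\,e^{i\lambda t\psi_t}\dd x,\qquad\psi_t=\int_0^1\phi_j\circ\Phi_{t't}\dd t'.
\]
For $|t|\le1$ the derivatives of $\psi_t$ are bounded, and $|\nabla\psi_t-\nabla\phi_j|\lesssim|t|$. Let $t_0$ be a small fixed multiple of $\delta$. Then $|\nabla\psi_t|\gtrsim\nu$ on $\supp h$ for $|t|\le t_0$, and there the derivatives of order $l$ of $\nabla\psi_t/|\nabla\psi_t|^2$ are $O(\nu^{-1-l})$. Two integrations by parts along this field, together with the trivial bound, give
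\[
|\ip{U_tg,g}|\lesssim(1+\lambda\nu^2|t|)^{-2}\qquad(|t|\le t_0).
\]
Consider $G\colon L^2(\R^d)\to L^2(0,t_0)$, $(Gv)(t)=\ip{U_tv,g}$. The kernel of $GG^*$ is $\ip{U_{t-t'}g,g}$, so Schur's test gives $\|G\|^2\lesssim(\lambda\nu^2)^{-1}$. For $F=Gv$ we have $F'=G(X_j+\frac12\nabla\cdot X_j)v$. Hence
\[
|\ip{v,g}|^2=|F(0)|^2\lesssim\delta^{-1}\int_0^{t_0}|F|^2+\delta\int_0^{t_0}|F'|^2\lesssim\frac\delta{\lambda\nu^2}\|v\|_\delta^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:wave}
If $r=2$, or if $r\ge3$ and $2\tau>r-1$, then $\|z_\xi\|_{s,p}\lesssim\lambda^s\delta^2(\lambda\delta)^{\tau-1/2}$.
\end{proposition}
\begin{proof}
Let $r=2$. Since $\theta\cdot[X_j,X_l]=X_j\phi_l-X_l\phi_j$, condition (H2) forces some $\nabla\phi_j$ to be nonzero at each zero of $a$. So Lemma~\ref{lem:two} applies with $k=d-1$ and gives the claim.

Let $r\ge3$, so that $\delta\ge(\lambda\delta)^{-1/2}$. Compose the map $\Gamma=(\nabla\phi_1,\dots,\nabla\phi_J)$ with a smooth dyadic and conic partition of unity on $(\R^d)^J$. This gives
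\[
h_\xi=h_*+\sum_\nu\sum_{j=1}^Jh_{\nu,j},\qquad\nu\in\{2\delta,4\delta,\dots\},\quad\nu\lesssim1,
\]
where $|\Gamma|\lesssim\delta$ on $\supp h_*$, and $|\nabla\phi_j|\asymp|\Gamma|\asymp\nu$ on $\supp h_{\nu,j}$. By the chain rule, $|\partial^\alpha h_*|\lesssim\delta^{-|\alpha|}$ and $|\partial^\alpha h_{\nu,j}|\lesssim\nu^{-|\alpha|}$. Note that $\nu^{-1}\le\lambda\delta\nu$ whenever $\nu\ge\delta$.

Proposition~\ref{prop:loc} therefore applies to $h_*e_\xi$ with $\nu=N=\delta$. By Lemma~\ref{lem:flow}, used for each $\nu^{|\alpha|}\partial^\alpha h_{\nu,j}$, it applies to $h_{\nu,j}e_\xi$ with $N=\nu^{-1}(\delta/\lambda)^{1/2}$. Thus
\[
\|z_\xi\|_{s,p}\lesssim\lambda^s\delta^2(\lambda\delta)^\tau\Bigl(\delta^\tau+(\lambda\delta)^{-1/2}\sum_\nu\nu^{\tau-1}\Bigr).
\]
The sum is bounded because $\tau>1$, and $\delta^\tau\le\delta^{(r-1)/2}=(\lambda\delta)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:threshold}}

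\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(1)}]
For $p=1$ we have $2\tau=d>r-1$ and $\delta^2(\lambda\delta)^{(d-1)/2}=\lambda^{-\gamma(d,r)}$. Combine Proposition~\ref{prop:wave} with~\eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:threshold}}]
(1) Since $|E_{jl}(x)|\le\|E_{jl}\|_{\CB^0}$, we have $A\ge(m-\|E\|_{\CB^0})I_d$. If $A$ is everywhere positive definite, then $Q\asymp\lambda^{1/2}$. In~\eqref{eq:param}, the families $\lambda q$ and $\lambda^nh^{(n)}$ are then bounded in $C_c^\infty$. For $n$ large, Lemmas~\ref{lem:sob} and~\ref{lem:bern} give $\|z_\xi\|_{s,1}\lesssim\lambda^{s-2}$.

Suppose instead that $a(x_0)=0$ for some $\theta$ and $x_0$. Take $q=\zeta(\lambda^{1/2}(x-x_0))$ with $0\ne\zeta\in C_c^\infty$. Then $Q\lesssim1$ on $\supp q$, so $q\in S^0$. By~\eqref{eq:conj} and Lemma~\ref{lem:bern}, with $H=\lambda^{1-d/4}$ and $\Lambda=\lambda^{1/2}$, we have $\|\CL(e_\xi q)\|_{s,1}\lesssim\lambda^{s+1}$. By scaling, $\|e_\xi q\|_{s',1}\gtrsim\lambda^{s'}$. So no gain larger than $1$ is possible.

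\medskip\noindent(2) This is Lemma~\ref{lem:two} with $\tau=d/2$, combined with~\eqref{eq:goal}.

\medskip\noindent(3) We show that part (2) applies with $k=0$. Suppose that $a(x_0)=0$. Then
\[
m\le\theta^\top M\theta=-\sum_{j,l}E_{jl}(x_0)\theta_j\theta_l\le\sum_{j,l}\|E_{jl}\|_{\CB^0}|\theta_j\theta_l|\le m.
\]
Equality forces $M\theta=m\theta$, and $|\theta_j\theta_l|=1$ whenever $E_{jl}\not\equiv0$. Hence $\pm\theta$ is a coordinate vector and $E=-\omega\,\theta\theta^\top$, where $\omega(x_0)=\|\omega\|_{\CB^0}=m$. It follows that $\widehat\omega(\eta)e^{ix_0\cdot\eta}=|\widehat\omega(\eta)|$, so
\begin{equation}\label{eq:posdef}
a(x)=\int\bigl(1-\cos(\eta\cdot(x-x_0))\bigr)|\widehat\omega(\eta)|\dd\eta.
\end{equation}
The Hessian at $x_0$ is $\int\eta\eta^\top|\widehat\omega|\dd\eta$, which is positive definite. In particular, the $\nabla\phi_j(x_0)$ span $\R^d$.

It remains to check that (H2) holds with $r=2$. Differentiating $\sum_j\phi_jX_j=A\theta=a\theta$ at $x_0$ gives $\sum_jX_j\nabla\phi_j^\top=0$ there. So the matrix $Z=(X_j\phi_l(x_0))_{j,l}$ satisfies $Z^2=0$. It is nonzero, because the $\nabla\phi_l(x_0)$ span and $A(x_0)=M-m\theta\theta^\top\ne0$. A nonzero real nilpotent matrix is not symmetric. Hence $\theta\cdot[X_j,X_l](x_0)\ne0$ for some $j,l$. Thus no unit vector is orthogonal to all the $X_j$ and $[X_j,X_l]$ at a point.

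A singular example is the matrix $A_0$ in Section~\ref{sec:op}.
\end{proof}

\section{Sharpness and Neural Network Approximation}\label{sec:sharp}

\subsection{The Extremal Operators}\label{sec:op}

Take $b=0$ and $c=1$. Choose a real $\omega\in C_c^\infty$ with $\widehat\omega\ge0$ and $\omega(0)=1$, for instance a normalized autocorrelation of a bump function. Put
\[
A_0=\operatorname{diag}(1,\dots,1,1-\omega),\qquad\text{so that }\|A_0-I_d\|_{\CB^0}=1.
\]
As in~\eqref{eq:posdef}, $1-\omega$ is positive except for a nondegenerate zero at the origin. By the Morse lemma and a quadratic partition of unity, $1-\omega=\sum_lg_l^2$ with finitely many smooth $g_l$, constant outside a ball. Some $\partial_1g_l(0)$ is nonzero. Hence the fields $\partial_1,\dots,\partial_{d-1}$ and $g_l\partial_d$ generate $A_0$ and have step two.

We modify $A_0$ near the origin. Use the volume-preserving coordinates
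\[
y=(y_2,\dots,y_d)=(x_2,\dots,x_d),\qquad\rho=x_1-|y|^2/2,
\]
and the divergence-free fields
\[
Y_1=\partial_\rho-\rho\,\partial_{y_d},\qquad Y_j=\partial_{y_j}\quad(1<j<d),\qquad Y_d=\rho^{r-1}\partial_{y_d}.
\]
They satisfy (H2), since $(\operatorname{ad}Y_1)^{r-1}Y_d=(r-1)!\,\partial_{y_d}$. In the coordinates $x$, the matrix $A_1=\sum_jY_jY_j^\top$ satisfies $A_1(0)=A_0(0)$.

Choose smooth $\zeta_0,\zeta_1$ with $\zeta_0^2+\zeta_1^2=1$, where $\zeta_1\in C_c^\infty$ equals $1$ near $0$. Set
\[
A(x)=\zeta_0(x/\epsilon)^2A_0(x)+\zeta_1(x/\epsilon)^2A_1(x),
\]
with the generating fields multiplied by the corresponding cutoffs. Where $\zeta_0(x/\epsilon)\neq0$, the matrix $A$ is positive definite. Where $\zeta_1(x/\epsilon)\ne0$, the multiples of the $Y_j$ satisfy (H2). So Assumption~\ref{assum} holds. The $\CB^0$ norm is dilation invariant, and therefore
\[
\|A-A_0\|_{\CB^0}=\|\zeta_1^2\,(A_1-A_0)(\epsilon\,\cdot)\|_{\CB^0}\longrightarrow0\qquad(\epsilon\to0).
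\]
Fix $\epsilon$ so that $\|A-I_d\|_{\CB^0}\le K$. The resulting operator equals $1-\sum_jY_j^2$ on a ball $B'\subset B_0$ centered at the origin.

\subsection{Proof of Theorem~\ref{thm:main}(2)}

Fix any ball $B=B(0,3\varrho)$ with $\overline B\subset B'$. Constants may now depend on $B$. Put
\[
f_\lambda=\chi e^{i\lambda x_d},\qquad u_\lambda=\CL^{-1}f_\lambda,\qquad\Lambda=\lambda\delta,\qquad H=\lambda^{-1/2}\delta^{3/2}.
\]
Then $\|f_\lambda\|_{s,1}\lesssim\lambda^s$ and $H\Lambda^{d/2}=\lambda^{-\gamma(d,r)}$.

\begin{lemma}\label{lem:test}
For large $\lambda$ there is $\Psi_\lambda\in C_c^\infty(B(0,\varrho))$ such that
\begin{gather}
\|u_\lambda\|_{L^2(B)}+\lambda^{-1}\|u_\lambda\|_{H^1(B)}\lesssim H\lesssim|\ip{u_\lambda,\Psi_\lambda}|,\label{eq:size}\\
\|\Psi_\lambda\|\lesssim1,\qquad|\widehat\Psi_\lambda(\eta)|\lesssim\Lambda^{-d/2}(\ip\eta/\lambda)^{s'}\quad\text{for each fixed }s'\in\R.\label{eq:flat}
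\end{gather}
\end{lemma}

\begin{proof}
\textbf{An exact local solution.}
Let $\mu=\lambda\delta^2$. Then $\mu=1$ if $r=2$, and $\mu\to\infty$ if $r\ge3$. Consider the ODE
\[
-q''+(t^{2r-2}+\delta^2)q=\mu^{1/2}e^{-i\mu t^2/2}\quad\text{on }\R.
\]
The Fourier transform of the right side is a fixed nonzero multiple of $e^{i\eta^2/(2\mu)}$. By dominated convergence, the right side has a nonzero limit in $H^{-1}(\R)$ as $\lambda\to\infty$. The form $\int(|q'|^2+t^{2r-2}|q|^2)$ controls $\|q\|_{H^1}^2$. The Lax--Milgram theorem therefore gives solutions $q_\lambda$, necessarily smooth, that converge in $H^1(\R)$ to some $q_\infty\ne0$. Set
\[
\Theta=\lambda(y_d+\rho^2/2),\qquad v_\lambda=H\delta^{-1/2}e^{i\Theta}q_\lambda(\rho/\delta).
\]
We have $Y_j\Theta=0$ for $j<d$, $Y_d\Theta=\lambda\rho^{r-1}$, and $H\delta^{-1/2}=\delta^2\mu^{-1/2}$. The ODE thus gives $(1-\sum_jY_j^2)v_\lambda=e^{i\lambda y_d}$, so $\CL(u_\lambda-v_\lambda)=0$ on $B'$.

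For $\zeta'\in C_c^\infty(B')$ and every $n$, both $\zeta'u_\lambda$ and $\zeta'v_\lambda$ are $O(\lambda^{-n})$ in $H^{-n}$. For $u_\lambda$ this follows from Lemma~\ref{lem:sob}. For $v_\lambda$ it follows from $v_\lambda=(i\lambda)^{-n}\partial_{y_d}^nv_\lambda$. By~\eqref{eq:Hor}, $\|u_\lambda-v_\lambda\|_{H^1(B)}=O(\lambda^{-n})$ for every $n$. So it suffices to prove~\eqref{eq:size} for $v_\lambda$. The upper bound follows from the boundedness of $q_\lambda$ in $H^1$.

\medskip\noindent\textbf{The test function.}
For $G\in C_c^\infty(\R)$ define
\[
G_\lambda=(it+\mu^{-1}\partial_t)^dG=\mu^{-d}e^{-i\mu t^2/2}\,\partial_t^d(e^{i\mu t^2/2}G).
\]
This family is bounded in $C_c^\infty$. We can choose $G$ so that $\int q_\lambda\overline{G_\lambda}$ has a nonzero limit. For $r\ge3$ this holds because $t^dq_\infty\not\equiv0$. For $r=2$ it holds because $e^{it^2/2}q_\infty$ is a nonzero $L^2$ function, and hence not a polynomial. Take $\zeta\in C_c^\infty(\R^{d-1})$ with $\int\zeta=1$ and support close enough to $0$, and put
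\[
\Psi_\lambda=\delta^{-1/2}e^{i\Theta}G_\lambda(\rho/\delta)\zeta(y).
\]
For large $\lambda$ it is supported in $B(0,\varrho)$. Moreover $\|\Psi_\lambda\|\lesssim1$ and $\ip{v_\lambda,\Psi_\lambda}=H\int q_\lambda\overline{G_\lambda}$. This proves~\eqref{eq:size}.

\medskip\noindent\textbf{Its Fourier transform.}
Write $\eta=(\eta_1,\eta')$. Since $x_1=\rho+|y|^2/2$, we have $\widehat\Psi_\lambda(\eta)=(2\pi)^{-d}\delta^{1/2}F_1F_2$, where
\[
F_1=\int e^{i\mu t^2/2-i\delta\eta_1t}G_\lambda(t)\dd t,\qquad F_2=\int e^{-i\eta_1|y|^2/2+i\lambda y_d-i\eta'\cdot y}\zeta(y)\dd y.
\]
For $g\in\CS(\R^l)$ and real $\beta\ne0$, the formula for the Fourier transform of a Gaussian gives
\[
\sup_{w\in\R^l}\Bigl|\int e^{i\beta|y|^2/2-iw\cdot y}g(y)\dd y\Bigr|\lesssim|\beta|^{-l/2}\|\widehat g\|_{L^1}.
\]
Hence $|F_2|\lesssim|\eta_1|^{-(d-1)/2}$ and $|F_1|\lesssim\mu^{-1/2}$. Integrating by parts $d$ times first, and using $\delta/\mu=1/\Lambda$, we also get $|F_1|\lesssim\mu^{-1/2}|\eta_1/\Lambda|^d$. Together these give $|F_1|\lesssim\mu^{-1/2}|\eta_1/\Lambda|^{(d-1)/2}$, so
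\[
|\widehat\Psi_\lambda|\lesssim\delta^{1/2}\mu^{-1/2}\Lambda^{-(d-1)/2}=\Lambda^{-d/2}.
\]
Let $\xi=(0,\dots,0,\lambda)$. The last bound proves~\eqref{eq:flat} when $|\eta-\xi|\le\lambda/2$. On $\supp\Psi_\lambda$ we have $\lambda|\rho|\lesssim\Lambda$, and also $\lambda^{1/2},\delta^{-1}\le\Lambda$. Thus $|D^\alpha\Psi_\lambda|\lesssim\delta^{-1/2}\Lambda^{|\alpha|}$. For $|\eta-\xi|\ge\lambda/2$ and every $n$, it follows that
\[
|\widehat\Psi_\lambda(\eta)|\lesssim\delta^{-1/2}(\Lambda/|\eta-\xi|)^n\lesssim\delta^{-1/2}(\lambda+|\eta|)^{-n/r}.
\]
Taking $n$ large completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(2)}]
Let $s'>s+\gamma(d,r)$, and consider the functionals
\[
f\longmapsto\lambda^{s'}\Lambda^{d/2}\ip{\CL^{-1}f,\Psi_\lambda}.
\]
Each is continuous on $\CB^s$, since $(\CL^*)^{-1}\Psi_\lambda\in\CS$. Testing on the real and imaginary parts of $f_\lambda$ shows that their norms are $\gtrsim\lambda^{s'-s-\gamma(d,r)}\to\infty$. By the Banach--Steinhaus theorem, their values are unbounded in $\lambda$ for all $f$ in a residual subset of $\CB^s$. On the other hand, \eqref{eq:flat} shows that the values are bounded if $\CL^{-1}f$ agrees on $B$ with an element of $\CB^{s'}$. Intersect these residual sets along sequences $s'\downarrow s+\gamma(d,r)$ and $\varrho\downarrow0$.
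\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn}}

The lower bounds use the classical fact that exponential sums generate Hankel operators of finite rank. For general activations we first project onto polynomials, a standard device for ridge functions~\cite{LS75,Mai99}.

\begin{proof}
(1) For $v\in L^2(B)$, let $T_v\colon L^2(B(0,2\varrho))\to L^2(B(0,\varrho))$ have kernel $v(x+x')$. Its Hilbert--Schmidt norm is $\lesssim\|v\|_{L^2(B)}$. By the support of $\Psi_\lambda$, Plancherel's theorem and~\eqref{eq:flat},
\[
\ip{T_{u_\lambda},T_{\Psi_\lambda}}_{\rm HS}=|B(0,\varrho)|\,\ip{u_\lambda,\Psi_\lambda},\qquad\|T_{\Psi_\lambda}\|_{\rm op}\lesssim\Lambda^{-d/2}.
\]
Suppose that $T_v$ has rank at most $k$, and let $P$ be the orthogonal projection onto its range. Then $(I-P)T_{u_\lambda}=(I-P)T_{u_\lambda-v}$ and $\|PT_{\Psi_\lambda}\|_{\rm HS}\lesssim k^{1/2}\Lambda^{-d/2}$. Splitting the inner product and using Lemma~\ref{lem:test}, we get
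\[
H\lesssim\|u_\lambda-v\|_{L^2(B)}+Hk^{1/2}\Lambda^{-d/2}.
\]
Hence there is $c_1>0$ such that
\begin{equation}\label{eq:rank}
\operatorname{rank}T_v\le c_1\Lambda^d\quad\Longrightarrow\quad\|u_\lambda-v\|_{L^2(B)}\ge c_1H.
\end{equation}

Choose $B\subset\Omega$, and let the real and imaginary parts of $v$ be networks of width $n$. If $\sigma=\cos$, then $T_v$ has rank at most $4n$. Choose $\lambda$ so that $\Lambda^d$ is a large fixed multiple of $n$. Since $\CL$ is real and $\|f_\lambda\|_{s,1}\lesssim\lambda^s$, implication~\eqref{eq:rank} gives
\[
\mathcal E_n(\cos)\gtrsim H\lambda^{-s}=\lambda^{-(2rs+r+3)/(2r)}\asymp n^{-\kappa}.
\]

For general $\sigma$, let $\mathcal P_l$ be the orthogonal projection in $L^2(B)$ onto polynomials of degree at most $l$. Averaging over the slices $B\cap\{w\cdot x=t\}$ is also an orthogonal projection. It preserves these polynomials: for $w=(1,0,\dots,0)$ it sends $x_1^jy^\alpha$ to a multiple of $x_1^j(9\varrho^2-x_1^2)^{|\alpha|/2}$, and to zero if $|\alpha|$ is odd. So the two projections commute, and $\mathcal P_l$ maps a function of $w\cdot x$ to a polynomial in $w\cdot x$ of degree at most $l$. Consequently $T_{\mathcal P_lv}$ has rank at most $2n(l+1)$.

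Jackson's inequality $\|u-\mathcal P_lu\|_{L^2(B)}\lesssim l^{-1}\|u\|_{H^1(B)}$ and~\eqref{eq:size} give
\[
\|u_\lambda-\mathcal P_lv\|_{L^2(B)}\le\|u_\lambda-v\|_{L^2(B)}+c_1H/2
\]
for a suitable $l\asymp\lambda$. Since $\kappa<1/2$, the exponent in $\Lambda^d/\lambda=\lambda^{(d(r-1)-r)/r}$ is positive. Choose $\lambda$ so that this quantity is a large fixed multiple of $n$. Applying~\eqref{eq:rank} to $\mathcal P_lv$ gives $\mathcal E_n(\sigma)\gtrsim H\lambda^{-s}\asymp n^{-\kappa'}$.

\medskip\noindent(2) Define $p\in(1,2)$ by $1/p=1/2+\kappa$. Then $2\tau=2d\kappa>r-1$, and Proposition~\ref{prop:wave} gives
\[
\|z_\xi\|_{0,p}\lesssim\delta^2(\lambda\delta)^{d\kappa-1/2}=\lambda^s.
\]
By~\eqref{eq:rep}, the Fourier transform of $u^*=\CL^{-1}f$ has norm $\lesssim\|f\|_{\CB^s}$ in $L^1+L^p$. Take $\zeta\in C_c^\infty$ equal to $1$ on $\Omega$, and expand $\zeta u^*$ in a Fourier series on a cube containing its support. Up to a constant, the coefficients are the values of $\widehat\zeta*\widehat{u^*}$ on a lattice. By Schur's test, convolution with $\widehat\zeta$ followed by this sampling maps $L^1$ to $\ell^1$ and $L^p$ to $\ell^p$. So the coefficients have $\ell^p$ norm $\lesssim\|f\|_{\CB^s}$.

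We finish with Stechkin's argument. The $j$th largest coefficient is $\lesssim j^{-1/p}\|f\|_{\CB^s}$, so keeping the $n$ largest terms leaves an $L^2$ error $\lesssim n^{1/2-1/p}\|f\|_{\CB^s}=n^{-\kappa}\|f\|_{\CB^s}$. The real part of the retained sum is a cosine network of width $n$.
\end{proof}

\end{document}
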